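# Exact Thresholds for the Decentralized Secant Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized BFGS (D-BFGS) method satisfies the network-wide secant condition with a sum of positive definite neighborhood matrices. It does so under an assumption on local inner products that strong convexity does not imply. We ask how much communication it takes to remove this assumption. For every degree $d$ and radius $R$ we find the exact threshold $\kappa_{d,R}$ on the condition number. Below it, an explicit modification of D-BFGS with $R-1$ additional scalar exchanges works on every network of maximum degree $d$. Above it, no rule of radius $R$ works on $d$-regular networks of large girth. For $d\ge3$ the thresholds increase to the finite limit $\kappa_d=\big((\sqrt{d-1}+1)/(\sqrt{d-1}-1)\big)^2$. Beyond this limit, the worst-case radius on $n$ nodes is $\Theta(\sqrt\kappa\log n)$, and on bipartite Ramanujan networks some node must hear from a constant fraction of all nodes.

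## I. Introduction

In decentralized optimization, the nodes of a network minimize a common objective by exchanging messages with their neighbors. Gradient methods fit this setting but are slow on poorly conditioned problems. In centralized problems, a standard remedy is to multiply the gradient by a positive definite matrix that satisfies the secant condition, that is, one that maps the latest gradient variation to the latest variable variation. Such a matrix exists when the two variations have a positive inner product, and strong convexity guarantees that they do.

Eisen, Mokhtari, and Ribeiro [1] carried this idea to networks. In their D-BFGS method, each node updates a matrix on its own neighborhood, and the sum of these matrices satisfies the global secant condition. The construction needs a positive inner product at every node, whereas convexity only makes the sum of these inner products positive. Local positivity is therefore assumed in [1, Assumption 3], and updates are skipped when it fails. The same requirement appears in the primal-dual method of [2]. More recent methods keep local matrices positive definite by damping or safeguarding [3]–[5], but do not enforce a network-wide secant condition.

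The centralized literature on sparse updates does not settle the matter. Toint [6] showed that a sparse positive definite secant update exists under mild assumptions, with no restriction on the information used to compute it. The partitioned updates of Griewank and Toint [7] are local, but require the objective to be given as a sum of convex elements. Such a decomposition over cliques is guaranteed only for chordal sparsity patterns [8].

This paper asks whether the local positivity assumption is an artifact of D-BFGS or a cost of decentralization. The answer depends on the condition number, and we locate the transition exactly for every degree and every communication radius. To our knowledge, neither a local construction for general strongly convex objectives nor a communication lower bound was known for this task.

Several of our tools have antecedents. Lemma 1 is a relative of the IMS localization formula [9]. Radial test functions on trees and non-backtracking walks are standard in Alon–Boppana bounds [10], [11]. That operator norms cannot be localized on expanders was shown qualitatively in [12]. Lower bounds from graphs of large girth are common for local algorithms, and tight ones are known for max-min linear programs [13]. The double counting in Appendix E is a finite form of the mass transport principle [14].

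We first define secant rules, a class that allows arbitrary nonlinear local updates (Section II). We then modify D-BFGS so that nodes transfer curvature to each other before updating (Section III). This modification attains the optimal threshold at every radius (Section IV-A). For larger condition numbers we give bounds on the radius that match in order (Section IV-B). Finally, we show that the two consensus formulations of [1] have extra structure that allows a repair with no additional communication (Section V).

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes. Node $i$ holds a variable $x_i\in\mathbb R^p$. Write $n_i$ for the set consisting of $i$ and its neighbors, and $\mathcal B_R(i)$ for the ball of radius $R$ around $i$. As in [1], the objective $f:\mathbb R^{np}\to\mathbb R$ is smooth and satisfies

$$
\nabla_i f(x)=\nabla_i f(x_{n_i}),\qquad \mu I\preceq\nabla^2f(x)\preceq LI, \tag{1}
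$$

with $0<\mu<L$. Define

$$
\kappa=\frac L\mu,\qquad c=\frac{L+\mu}2,\qquad \lambda=\frac{\kappa-1}{\kappa+1}.
$$

Call a matrix *$\mathcal G$-sparse* if its $(j,k)$ block is zero whenever $k\notin n_j$. A step from $x$ to $x'$ produces the variations $v=x'-x$ and $r=\nabla f(x')-\nabla f(x)$. Averaging the Hessian along the step gives

$$
r=c\,(v-Mv),\qquad M\text{ symmetric and $\mathcal G$-sparse},\quad \|M\|\le\lambda. \tag{2}
$$

Conversely, every pair of the form (2) comes from a quadratic that satisfies (1).

We call $(v,r)$ *admissible* if (2) holds for some $M$ and every block $r_j$ is nonzero. Some nondegeneracy condition is unavoidable. If $r$ vanishes on a large ball around $j$ and $v_j\neq0$, no matrix of short range maps $r$ to $v$.

**Notation remark.** We write $j\sim i$ for adjacency, $\mathcal L$ for the graph Laplacian, and $\hat v_i\in\mathbb R^{np}$ for the block $v_i$ padded with zeros. Vectors and matrices on a neighborhood are identified with their padded versions.

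### A. The secant condition in D-BFGS

Setting regularization aside for now, D-BFGS splits the variable variation as $v=\sum_i s^i$, with $s^i$ supported on $n_i$. Node $i$ then replaces its stored positive definite matrix $H^i_-$ on $n_i$ by

$$
H^i=\Big(I-\frac{s^ir_{n_i}^T}{r^Ts^i}\Big)H^i_-\Big(I-\frac{r_{n_i}(s^i)^T}{r^Ts^i}\Big)+\frac{s^i(s^i)^T}{r^Ts^i}. \tag{3}
$$

If $r^Ts^i>0$ for all $i$, each $H^i$ is positive definite on $n_i$ and satisfies $H^ir=s^i$. Summing over nodes gives the global secant condition

$$
\sum_i H^i r=v. \tag{4}
$$

The splitting used in [1] is $s^i=\sum_{j\in n_i}\hat v_j/|n_j|$. It can fail for every $\kappa>1$ on every graph that is not complete. Take $p=1$ and nodes $i\sim j\sim k$ with $k\notin n_i$. Let $M_{jk}=M_{kj}=\lambda$ be the only nonzero entries of $M$, and let $v$ equal one everywhere except at $k$. Then $r^Ts^i\to-\infty$ as $v_k\to\infty$.

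### B. Secant rules

To decide whether another update could do better, we keep only locality, positivity, and (4).

**Definition 1.** Give each node $i$ a *view* $S_i\subseteq\mathcal V$ with $i\in S_i$. A *secant rule* assigns to node $i$ a positive semidefinite matrix $H^i$, supported on the block rows and columns in $S_i$ and determined by $(v_j,r_j)_{j\in S_i}$, so that (4) holds for every admissible pair. The rule has *radius $R$* if $S_i=\mathcal B_R(i)$ for all $i$. It has *D-BFGS form* if $H^i$ is given by (3), with $s^i$ supported on $n_i$ and $r^Ts^i>0$.

A rule may be discontinuous. It may also depend on the whole graph, the node identities, $\mu$, $L$, and any stored state that is held fixed as the pair varies. Our lower bounds apply to all secant rules, while our upper bounds are attained by rules of D-BFGS form.

**Remark 1.** Every admissible pair occurs in an actual run. If D-BFGS starts at $x=0$ with identity matrices, each block $v_j$ of its first step is a fixed negative multiple of $\nabla_jf(0)$. The linear term of a quadratic can thus be chosen to produce any $v$. The two iterates and two gradients at node $j$ then carry exactly the information in $(v_j,r_j)$.

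## III. D-BFGS with Curvature Transfers

Define the local scalars

$$
e_j=v_j^Tr_j,\qquad a_j=\|v_j\|^2.
$$

The curvatures $e_j$ have a positive sum, but some of them may be negative. We let nodes move curvature along edges. Let $\varphi_{ij}=-\varphi_{ji}$ be the net amount that $i$ receives from its neighbor $j$, and set

$$
s^i=\hat v_i+\sum_{j\sim i}\varphi_{ij}\,\frac{\hat r_i+\hat r_j}{\|r_i\|^2+\|r_j\|^2}. \tag{5}
$$

This vector is supported on $n_i$, and

$$
\sum_i s^i=v,\qquad r^Ts^i=e_i+\sum_{j\sim i}\varphi_{ij}. \tag{6}
$$

It remains to find locally computable transfers that leave every node with positive curvature. We obtain them from a pair of averaging matrices.

**Definition 2.** A *filter of radius $R$ and quality $\rho\in(0,1]$* is a pair $(W,U)$ of nonnegative $n\times n$ matrices whose columns sum to one, such that:

1. $w_{ij}=u_{ij}=0$ for $j\notin\mathcal B_R(i)$, and $u_{ij}>0$ for $j\in n_i$;
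2. for all $i$, all $v$, and all symmetric $\mathcal G$-sparse $M$,

$$
\rho\,\Big|\sum_j w_{ij}\,v_j^T(Mv)_j\Big|\le\|M\|\sum_j u_{ij}\|v_j\|^2. \tag{7}
$$

**Proposition 1.** *If $\mathcal G$ has a filter of radius $R$ and quality $\rho>\lambda$, then it has a secant rule of radius $R$ and of D-BFGS form. The inner products $\sigma_i=r^Ts^i$ of this rule satisfy*

$$
\sigma=We+c\,(U-W)a,\qquad \sigma_i\ge c\,(1-\lambda/\rho)\,(Ua)_i>0. \tag{8}
$$

*Proof.* Let node $j$ send the amount $w_{ij}e_j+c(u_{ij}-w_{ij})a_j$ to each node $i\in\mathcal B_R(j)$, including itself, along a fixed shortest path. These amounts sum over $i$ to $e_j$. If $\varphi$ is the resulting net flow, (6) therefore gives the first formula in (8). Every amount that reaches or passes through a node originates within distance $R$ of it, so the rule has radius $R$.

By (2), $e_j=c\,(a_j-v_j^T(Mv)_j)$. Hence

$$
\sigma_i=c\Big[(Ua)_i-\sum_jw_{ij}v_j^T(Mv)_j\Big],
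$$

and (7) gives the lower bound. Finally, $r_i\ne0$ forces $v_{n_i}\neq0$, so $(Ua)_i>0$. ∎

### A. The non-backtracking filter

Suppose all degrees are at most $d$, where $d\ge2$, and fix $R\ge1$. Let $\nu_0=1$ and $\nu_\ell=d(d-1)^{\ell-1}$ for $\ell\ge1$, and set $\nu_{-1}=0$. Define

$$
\rho_{d,R}=\max_{z\ne0}\ \frac{2\sum_{\ell=0}^R\nu_\ell z_\ell z_{\ell+1}}{\sum_{\ell=0}^R\nu_\ell(z_\ell^2+z_{\ell+1}^2)},\qquad
\kappa_{d,R}=\frac{1+\rho_{d,R}}{1-\rho_{d,R}}, \tag{9}
$$

where $z=(z_0,\dots,z_R)$ and $z_\ell=0$ for $\ell>R$. Rescaling $z_\ell$ by $\sqrt{\nu_\ell+\nu_{\ell-1}}$ shows that $\rho_{d,R}$ is the largest eigenvalue of a symmetric tridiagonal matrix of order $R+1$. Its diagonal is zero, and its off-diagonal consists of the first $R$ terms of

$$
\frac1{\sqrt{d+1}},\quad \frac1{\sqrt{d+1}},\quad \frac{\sqrt{d-1}}d,\quad \frac{\sqrt{d-1}}d,\ \dots \tag{10}
$$

By the Perron–Frobenius theorem we can fix a maximizer with $z_0,\dots,z_R>0$.

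Next define the matrices

$$
N_0=I,\quad N_1=dI-\mathcal L,\quad N_2=N_1^2-dI,\quad N_{\ell+1}=N_\ell N_1-(d-1)N_{\ell-1}\ \ (\ell\ge2). \tag{11}
$$

They count non-backtracking walks, and each column of $N_\ell$ sums to $\nu_\ell$ (see Appendix A). Our filter is

$$
W=\frac{\sum_{\ell=0}^R z_\ell z_{\ell+1}N_\ell}{\sum_{\ell=0}^R z_\ell z_{\ell+1}\nu_\ell},\qquad
U=\frac{\sum_{\ell=0}^R(z_\ell^2+z_{\ell+1}^2)N_\ell}{\sum_{\ell=0}^R(z_\ell^2+z_{\ell+1}^2)\nu_\ell}. \tag{12}
$$

This filter needs no routing. Both $W$ and $U$ are polynomials in $\mathcal L$ of degree at most $R$ with constant term one. Thus $I-W=\mathcal LQ_1(\mathcal L)$ and $W-U=\mathcal LQ_2(\mathcal L)$, where $Q_1$ and $Q_2$ have degree at most $R-1$ and depend only on $d$ and $R$. The transfers

$$
\varphi_{ij}=\psi_j-\psi_i,\qquad \psi=Q_1(\mathcal L)e+c\,Q_2(\mathcal L)a, \tag{13}
$$

produce the curvatures $e-\mathcal L\psi$, which equal $\sigma$ in (8).

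> **Algorithm 1.** Matrix update at node $i$
>
> **Require:** $d$, $R$, $c$, and the stored matrix $H^i_-$
> 1. Obtain $v_{n_i}$ and $r_{n_i}$ from the usual D-BFGS exchanges.
> 2. Compute $e_j$ and $a_j$ for $j\in n_i$.
> 3. Compute $\psi_j$ for $j\in n_i$ from (13) by Horner's scheme.
> 4. Form $s^i$ from (5) with $\varphi_{ij}=\psi_j-\psi_i$.
> 5. Compute $H^i$ from (3).

Step 3 takes $R-1$ exchanges of one scalar per node, since Step 2 already supplies the neighbors' starting values. For $R=1$ it takes none, and $\psi_j=c\|v_j\|^2/(2d+2)$.

### B. Regularization

The regularized update in [1] requires the stronger inequality $r^Ts^i>\gamma\|s^i\|^2$ for a small constant $\gamma>0$, and in return it bounds the matrices. A filter gives an explicit margin for this inequality if we allow local matrices on $\mathcal B_R(i)$.

**Proposition 2.** *Under the hypothesis of Proposition 1, define the blocks*

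$$
s^i_j=w_{ij}v_j+c\,(u_{ij}-w_{ij})\,a_j\,r_j/\|r_j\|^2.
$$

*Then $\sum_is^i=v$. If $\|v_j\|\le\Lambda\|r_j\|$ for all $j\in\mathcal B_R(i)$, then*

$$
r^Ts^i\ge\frac{c\rho(\rho-\lambda)}{(1+c\Lambda)^2}\,\|s^i\|^2.
$$

*Proof.* The column sums of $W$ and $U$ give $\sum_is^i=v$, and direct computation gives $r^Ts^i=\sigma_i$. Taking $M=I$ and $v$ supported on one node in (7) shows that $\rho w_{ij}\le u_{ij}$. Therefore $\|s^i_j\|\le\rho^{-1}u_{ij}(1+c\Lambda)\|v_j\|$. Since $u_{ij}\le1$, we get $\|s^i\|^2\le\rho^{-2}(1+c\Lambda)^2(Ua)_i$. Now apply (8). ∎

Some condition comparing $v$ with nearby blocks of $r$ is necessary for bounded matrices, because (4) implies $\|v_j\|\le\|\sum_iH^i\|\,\|r_{\mathcal B_{2R}(j)}\|$.

## IV. Threshold Analysis

Both of our filters rest on the following inequality.

**Lemma 1.** *Let $h:\mathcal V\to\mathbb Z$ satisfy $|h(j)-h(k)|\le1$ whenever $j\sim k$, and let $(z_\ell)$ be any real sequence. For every $v$ and every symmetric $\mathcal G$-sparse $M$,*

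$$
\Big|\sum_j2z_{h(j)}z_{h(j)+1}\,v_j^T(Mv)_j\Big|\le\|M\|\sum_j\big(z_{h(j)}^2+z_{h(j)+1}^2\big)\|v_j\|^2.
$$

*Proof.* One of the indices $h(j)$, $h(j)+1$ is even and the other is odd. Let $\alpha_j$ be the value of $z$ at the even index and $\beta_j$ its value at the odd index. If $k\in n_j$, the index pairs of $j$ and $k$ intersect, so $(\alpha_j-\alpha_k)(\beta_j-\beta_k)=0$. That is,

$$
\alpha_j\beta_j+\alpha_k\beta_k=\alpha_j\beta_k+\alpha_k\beta_j.
$$

Multiply by $v_j^TM_{jk}v_k$ and sum over $j$ and $k$. By the symmetry of $M$,

$$
\sum_j2\alpha_j\beta_j\,v_j^T(Mv)_j=2(\alpha v)^TM(\beta v),
$$

where $\alpha v$ and $\beta v$ have blocks $\alpha_jv_j$ and $\beta_jv_j$. The right side is at most $\|M\|(\|\alpha v\|^2+\|\beta v\|^2)$ in absolute value. ∎

### A. Bounded radius

Our main result is that Algorithm 1 has the best possible threshold among all rules of its radius.

**Theorem 1.** *Let $d\ge2$, $R\ge1$, and $p\ge1$.*

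*(i) If $\kappa<\kappa_{d,R}$, Algorithm 1 is a secant rule of radius $R$ and of D-BFGS form on every graph of maximum degree at most $d$.*

*(ii) If $\kappa>\kappa_{d,R}$, no secant rule of radius $R$ exists on any $d$-regular graph of girth at least $2R+2$.*

*Proof.* See Appendices A and B. ∎

From (10), $\rho_{d,1}=1/\sqrt{d+1}$ and $\rho_{d,2}=\sqrt{2/(d+1)}$. With only the neighborhood variations that D-BFGS already collects, the threshold is therefore $(\sqrt{d+1}+1)/(\sqrt{d+1}-1)$. Table I gives further values.

**Table I.** Thresholds $\kappa_{d,R}$, rounded to two decimals.

| | $R=1$ | $R=2$ | $R=3$ | $R\to\infty$ |
|---|---|---|---|---|
| $d=2$ | 3.73 | 9.90 | 19.49 | $\infty$ |
| $d=3$ | 3.00 | 5.83 | 8.84 | 33.97 |
| $d=4$ | 2.62 | 4.44 | 6.08 | 13.93 |

To describe large radii, define

$$
\rho_d=\frac{2\sqrt{d-1}}d,\qquad\text{and, for } d\ge3,\qquad \kappa_d=\frac{1+\rho_d}{1-\rho_d}=\Big(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\Big)^2.
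$$

**Proposition 3.** *For all $d\ge2$ and $R\ge1$,*

$$
\rho_d\cos\frac\pi{R+2}\le\rho_{d,R}\le\rho_d\cos\frac\pi{2R+2},\qquad \rho_{2,R}\ge\cos\frac\pi{2R}.
$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *On sufficiently long cycles, the least radius of a secant rule is $\frac\pi4\sqrt\kappa+O(1)$. For fixed $d\ge3$, a single radius suffices for all graphs of maximum degree at most $d$ if and only if $\kappa<\kappa_d$. The least such radius is $\Theta((\kappa_d-\kappa)^{-1/2})$ as $\kappa\uparrow\kappa_d$.*

*Proof.* Proposition 3 gives $\cot^2\frac{\pi}{4R}\le\kappa_{2,R}\le\cot^2\frac\pi{4R+4}$. For $d\ge3$ it gives $0<\kappa_d-\kappa_{d,R}=\Theta(R^{-2})$. Apply Theorem 1, using the existence of $d$-regular graphs of arbitrarily large girth [15]. ∎

### B. Beyond the threshold

For larger condition numbers, the radius must depend on the network. The next theorem bounds it by the growth of balls, with no assumption on degrees.

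**Theorem 2.** *Suppose every ball of radius $R$ has at most $K$ nodes and*

$$
R\ge\sqrt\kappa\,\ln(6K)+4.
$$

*Then there is a secant rule of radius $R$ and of D-BFGS form. In particular, radius $\lceil\sqrt\kappa\ln(6n)\rceil+4$ suffices on every graph.*

*Proof.* See Appendix D. ∎

On grids of fixed dimension, Theorem 2 gives a radius independent of $n$ for every $\kappa$. In general, its order cannot be improved. Recall that a connected bipartite $d$-regular graph is *Ramanujan* if its second largest adjacency eigenvalue is at most $2\sqrt{d-1}$. Infinitely many such graphs exist for each $d\ge3$ [16].

**Theorem 3.** *Let $d\ge3$ and $\kappa>\kappa_d$.*

*(i) On a bipartite $d$-regular Ramanujan graph, every secant rule, with arbitrary views, satisfies*

$$
\max_i|S_i|\ge\frac{\kappa-\kappa_d}{\kappa+1}\,n.
$$

*(ii) There is a constant $C_d>0$, depending only on $d$, with the following property. For infinitely many $n$, there are a graph with $n$ nodes and maximum degree $d$ and a quadratic $f$ satisfying (1) such that every rule that achieves (4) on the admissible pairs of this one function has radius at least $C_d\sqrt\kappa\ln n$.*

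*Proof.* See Appendix E. ∎

By Corollary 1 and part (i), the size of the largest view jumps from a constant to order $n$ as $\kappa$ crosses $\kappa_d$. By part (ii), the order $\sqrt\kappa\log n$ is necessary even if every node knows the Hessian in advance. In that many rounds, up to a constant, Chebyshev iteration reduces the error on the same quadratic by a factor of $n$.

## V. Consensus Optimization

The lower bounds concern the general class (1). The two consensus formulations in [1] come with a decomposition into convex terms, which is the situation exploited in [7]. For them, suitable transfers in (5) can be written down for every condition number.

Let the local costs $f_i$ be differentiable and strongly convex, and let $\omega_{ij}=\omega_{ji}>0$ be the mixing weights on the edges. Write $\Delta_i$ for the change in $\nabla f_i(x_i)$ during a step. We continue to assume that all blocks of $r$ are nonzero.

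### A. Primal penalty formulation

With penalty parameter $\alpha>0$, the gradient variation is $r_i=\Delta_i+\alpha^{-1}\sum_{j\sim i}\omega_{ij}(v_i-v_j)$. Choose $\varphi_{ij}=\omega_{ij}(a_j-a_i)/(2\alpha)$. Then (6) becomes

$$
r^Ts^i=v_i^T\Delta_i+\frac1{2\alpha}\sum_{j\sim i}\omega_{ij}\|v_i-v_j\|^2.
$$

This is positive because $v_{n_i}\neq0$.

### B. Dual formulation

For multipliers $y$, the Lagrangian minimizers satisfy $\nabla f_i(x_i)=-\sum_{j\sim i}\omega_{ij}(y_i-y_j)$. Let $v$ be the variation of $y$ and $\xi$ the variation of $x$. The negated dual function has gradient variation $r_i=-\sum_{j\sim i}\omega_{ij}(\xi_i-\xi_j)$. Choose $\varphi_{ij}=\omega_{ij}(v_j^T\xi_i-v_i^T\xi_j)$. Then

$$
r^Ts^i=-\sum_{j\sim i}\omega_{ij}(v_i-v_j)^T\xi_i=\Delta_i^T\xi_i,
$$

which is positive whenever $\xi_i\neq0$. In both formulations, the transfers use only quantities that neighbors already exchange.

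## VI. Conclusions

We determined when the secant condition of D-BFGS can be enforced with positive local matrices without assuming positive local curvature. On networks of maximum degree $d$, radius $R$ suffices below $\kappa_{d,R}$ and fails in the worst case above it. For $d\ge3$ and $\kappa>\kappa_d$, the worst-case radius is $\Theta(\sqrt\kappa\log n)$. These results concern a single exact update. They do not claim a faster convergence rate for the repaired method, and the lower bounds do not cover methods that satisfy (4) only approximately or after a delay.

## Appendix A: Proof of Theorem 1(i)

The condition $\kappa<\kappa_{d,R}$ is equivalent to $\lambda<\rho_{d,R}$. By Proposition 1 and (13), it suffices to show that (12) is a filter of radius $R$ and quality $\rho_{d,R}$.

Replace every edge by two opposite arcs, each the reverse of the other. At node $j$, add $d-\deg j$ loop arcs, each declared to be its own reverse. Every node now has $d$ outgoing arcs. A walk is *non-backtracking* if no arc is followed immediately by its reverse.

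The matrices that count non-backtracking walks of length $\ell$ from $i$ to $j$ satisfy (11). Indeed, appending an arc to such a walk either gives a non-backtracking walk of length $\ell+1$ or cancels the last arc. Each walk of length $\ell-1$ arises by cancellation $d-1$ times if $\ell\ge2$, and $d$ times if $\ell=1$. Thus $N_\ell$ is nonnegative and symmetric, has row and column sums $\nu_\ell$, and vanishes at distances greater than $\ell$. Together with $z_0,z_1>0$, this verifies everything in Definition 2 except (7).

Fix $i$ and write $N_{\le\ell}(j)=\sum_{l\le\ell}N_l(i,j)$. Let $j\sim k$. Given a non-backtracking walk from $i$ to $k$, delete its last arc if that arc goes from $j$ to $k$. Otherwise, append the arc from $k$ to $j$. The result is a non-backtracking walk from $i$ to $j$ whose length differs by one. The same operation with $j$ and $k$ exchanged inverts this map. Therefore

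$$
N_{\le\ell}(k)\le N_{\le\ell+1}(j)\qquad\text{for } j\sim k. \tag{14}
$$

For each integer $t\ge1$, let $h_t(j)$ be the least $\ell\in\{0,\dots,R\}$ with $N_{\le\ell}(j)\ge t$, and let $h_t(j)=R+1$ if there is none. In words, $h_t(j)$ is the length of the $t$-th shortest non-backtracking walk from $i$ to $j$, truncated at $R+1$. By (14), $h_t$ changes by at most one across an edge. For $\ell\le R$, exactly $N_\ell(i,j)$ values of $t$ have $h_t(j)=\ell$.

Apply Lemma 1 to each $h_t$ and sum over $t$. Terms with $h_t(j)=R+1$ vanish, so

$$
\Big|\sum_j\sum_{\ell=0}^R2z_\ell z_{\ell+1}N_\ell(i,j)\,v_j^T(Mv)_j\Big|
\le\|M\|\sum_j\sum_{\ell=0}^R(z_\ell^2+z_{\ell+1}^2)N_\ell(i,j)\,\|v_j\|^2.
$$

Dividing by the denominator of the quotient in (9) gives (7) with $\rho=\rho_{d,R}$. ∎

## Appendix B: Proof of Theorem 1(ii)

We write all lower bound proofs for $p=1$. For general $p$, multiply all scalar data by a fixed unit vector and replace $M$ by $M\otimes I_p$.

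Call a set $S\subseteq\mathcal V$ *deceptive* if there is a symmetric $\mathcal G$-sparse matrix $M_S$, supported on $S\times S$, such that $\|M_S\|<\lambda$ and row $j$ sums to one whenever $n_j\subseteq S$. Passing to a principal submatrix shows that subsets of deceptive sets are deceptive.

**Lemma 2.** *If every view $S_i$ is deceptive, no secant rule with these views exists.*

*Proof.* For parameters $\eta,T>0$ and any $S\subseteq\mathcal V$, let $P_S$ be the pair with

$$
(v_j,r_j)=(1,-c\eta)\ \text{ for } j\in S,\qquad (v_j,r_j)=(T,cT)\ \text{ for } j\notin S.
$$

We first choose $\eta$ and $T$ so that $P_S$ is admissible for every deceptive $S$. For each $j\in S$ that has a neighbor outside $S$, pick one such neighbor $k$ and set

$$
E_{jk}=E_{kj}=(1+\eta)\big(1-(M_S\mathbf 1)_j\big)/T.
$$

For $k\notin S$, set $E_{kk}=-\sum_{j\in S}E_{kj}/T$. Let all other entries of $E$ be zero. The matrix $M=(1+\eta)M_S+E$ satisfies $Mv=1+\eta$ on $S$ and $Mv=0$ off $S$, so $r=c(v-Mv)$. There are finitely many sets $S$. Taking $\eta$ small and then $T$ large therefore gives $\|M\|\le\lambda$ for all deceptive $S$ at once.

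Now suppose a rule exists. For arbitrary $S$, node $i$ sees the same data in $P_S$ as in the admissible pair $P_{S\cap S_i}$. Its matrix $H^i$ is thus defined and positive semidefinite on $P_S$. The vector $\Phi_i(S)=H^ir-\hat v_i$, evaluated on $P_S$, depends only on $S\cap S_i$. The secant residual $\Phi=\sum_i\Phi_i$ vanishes on deceptive sets.

Consider the Möbius coefficients

$$
\widehat\Phi(Q)=\sum_{S\subseteq Q}(-1)^{|Q\setminus S|}\,\Phi(S).
$$

If $Q$ is contained in some view, every term is zero. Otherwise, for each $i$ there is a node in $Q\setminus S_i$. Adding or removing that node leaves $\Phi_i(S)$ unchanged, so the contributions of $\Phi_i$ cancel in pairs. Hence $\widehat\Phi(Q)=0$ for every $Q$, and Möbius inversion gives $\Phi(\mathcal V)=\sum_Q\widehat\Phi(Q)=0$.

Thus (4) holds for $P_{\mathcal V}$. This is a contradiction, because it gives $0\le\sum_ir^TH^ir=r^Tv=-c\eta n$. ∎

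It remains to show that $S=\mathcal B_R(i)$ is deceptive when $\lambda>\rho_{d,R}$. By the girth assumption, $S$ induces a rooted tree with $\nu_\ell$ nodes at depth $\ell$. Every node at depth $R$ has a neighbor outside $S$.

Let $\tau_\ell=\nu_\ell/(\nu_\ell+\nu_{\ell+1})$, so that $\tau_{-1}=0$. Define $M_S$ by giving weight $\tau_\ell$ to each edge between depths $\ell$ and $\ell+1$. Let the diagonal entry at depth $\ell$ be $\tau_\ell-\tau_{\ell-1}$ if $\ell<R$, and $-\tau_{R-1}$ if $\ell=R$. At depth $\ell<R$, the edges to the children have total weight $1-\tau_\ell$, so the row sums to one.

On *radial* vectors, whose entries $y_\ell$ depend only on depth, the matrix acts by

$$
(M_Sy)_\ell=\tau_{\ell-1}(y_{\ell-1}-y_\ell)+\mathbf 1_{\{\ell<R\}}\big[\tau_\ell y_\ell+(1-\tau_\ell)y_{\ell+1}\big]. \tag{15}
$$

Define $J:\mathbb R^{R+1}\to\mathbb R^{R+1}$ by $(Jz)_\ell=z_\ell+z_{\ell+1}$, with $z_{R+1}=0$. Give its domain the inner product with weights $\nu_\ell+\nu_{\ell-1}$, and its range the one with weights $\nu_\ell$. The adjoint is

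$$
(J^*y)_\ell=(1-\tau_{\ell-1})y_\ell+\tau_{\ell-1}y_{\ell-1},
$$

so (15) is the operator $JJ^*-I$.

The quantity $\|Jz\|^2/\|z\|^2-1$ is the quotient in (9). It changes sign under $z_\ell\mapsto(-1)^\ell z_\ell$, so it lies in $[-\rho_{d,R},\rho_{d,R}]$. Since $J$ is square, $JJ^*$ and $J^*J$ have the same spectrum. All eigenvalues of (15) therefore lie in this interval.

The off-diagonal entries of $M_S$ are positive on the edges of the tree. By the Perron–Frobenius theorem, its largest eigenvalue on $S$ has a unique positive unit eigenvector. This vector is invariant under the automorphisms of the rooted tree, so it is radial. Conjugating $-M_S$ by the signs $(-1)^\ell$ gives a matrix with the same off-diagonal entries as $M_S$. The same argument then shows that the smallest eigenvalue of $M_S$ also has a radial eigenvector. Hence $\|M_S\|\le\rho_{d,R}<\lambda$, and Lemma 2 applies. ∎

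## Appendix C: Proof of Proposition 3

Every term of (10) is at least $\sqrt{d-1}/d$. Comparison with the path on $R+1$ nodes, whose largest eigenvalue is $2\cos\frac{\pi}{R+2}$, gives the first lower bound.

For the other bounds, note that $\rho_{d,R}$ is the Perron eigenvalue of the nonnegative matrix $P$ given by

$$
(Pz)_0=z_1,\qquad (Pz)_1=\frac{z_0+dz_2}{d+1},\qquad (Pz)_\ell=\frac{z_{\ell-1}+(d-1)z_{\ell+1}}d\quad(2\le\ell\le R),
$$

with $z_{R+1}=0$. A positive vector with $Pz\le\bar\rho z$ shows that $\rho_{d,R}\le\bar\rho$, and likewise with the inequalities reversed.

Let $\theta=\pi/(2R+2)$ and $\bar\rho=\rho_d\cos\theta$. Take $z_\ell=(d-1)^{-\ell/2}\cos(\ell\theta)$ for $1\le\ell\le R+1$, and $z_0=z_1/\bar\rho$. Then $(Pz)_\ell=\bar\rho z_\ell$ for every $\ell\neq1$. At $\ell=1$, the inequality $(Pz)_1\le\bar\rho z_1$ is equivalent to

$$
1+2\cos2\theta\le4(1-d^{-2})\cos^2\theta.
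$$

This reduces to $4\cos^2\theta\le d^2$, which holds.

For $d=2$, let $\theta=\pi/(2R)$. Take $z_0=1$ and $z_\ell=\cos((\ell-1)\theta)$ for $1\le\ell\le R+1$. Then $(Pz)_0=1$ and $(Pz)_1=(1+2\cos\theta)/3$ are both at least $\cos\theta$. The remaining rows satisfy $(Pz)_\ell=z_\ell\cos\theta$. Hence $\rho_{2,R}\ge\cos\theta$. ∎

## Appendix D: Proof of Theorem 2

We construct a filter of quality greater than $\lambda$. Let $\delta=\kappa^{-1/2}$. Set $z_\ell=\sinh(\delta(\ell-1))$ for $\ell\ge1$ and $z_\ell=0$ for $\ell\le0$. For integers $h$, define

$$
F(h)=z_hz_{h+1},\qquad \bar F(h)=\tfrac12(z_h^2+z_{h+1}^2),
$$

and extend both functions to $\mathbb R$ by linear interpolation. The function $F$ vanishes on $(-\infty,1]$ and increases strictly to infinity on $[1,\infty)$. The function $\bar F$ is positive exactly on $(0,\infty)$. The identity

$$
\sinh^2x+\sinh^2y=2\cosh(x-y)\sinh x\sinh y+\sinh^2(x-y)
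$$

gives, first at integers and then by interpolation,

$$
\bar F(x)\le F(x)\cosh\delta+\tfrac12\sinh^2\!\delta\cdot\mathbf 1_{\{x>0\}}. \tag{16}
$$

For each node $j$, let $t_j>2$ be the unique solution of

$$
\sum_iF\Big(\frac{t_j-\operatorname{dist}(i,j)}2\Big)=K, \tag{17}
$$

and put $\phi_i(j)=(t_j-\operatorname{dist}(i,j))/2$. If $j\sim k$, the sum for $k$ evaluated at $t_j+1$ is at least $K$, so $t_k\le t_j+1$. By symmetry $|t_j-t_k|\le1$. Each $\phi_i$ thus changes by at most one across an edge.

Let $h_*=1+\lceil\sqrt\kappa\,\operatorname{arsinh}\sqrt K\rceil$. Then $F(h_*)\ge K$, and the term $i=j$ in (17) shows that

$$
t_j\le2h_*\le4+2\sqrt\kappa\,\ln\!\big((1+\sqrt2)\sqrt K\big)\le4+\sqrt\kappa\ln(6K)\le R.
$$

So $\phi_i(j)>0$ only when $i\in\mathcal B_R(j)$, and there are at most $K$ such nodes. By (16) and (17),

$$
\Omega_j:=\sum_i\bar F(\phi_i(j))\le K/\rho,\qquad\text{where}\quad 1/\rho:=\cosh\delta+\tfrac12\sinh^2\delta.
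$$

Define $w_{ij}=F(\phi_i(j))/K$ and $u_{ij}=\bar F(\phi_i(j))/\Omega_j$. These matrices have radius $R$ and their columns sum to one. Since $t_j>2$, we have $u_{ij}>0$ for $j\in n_i$.

For $\tau\in[0,1)$, the integer function $h=\lfloor\phi_i+\tau\rfloor$ changes by at most one across an edge. Apply Lemma 1 and integrate over $\tau$. The integration produces the linear interpolants, so

$$
\Big|\sum_jF(\phi_i(j))\,v_j^T(Mv)_j\Big|\le\|M\|\sum_j\bar F(\phi_i(j))\,\|v_j\|^2.
$$

Multiplying by $\rho/K$ and using $\Omega_j\le K/\rho$ gives (7).

Finally, $0<\delta<1$ implies $\cosh\delta<1+\delta^2$ and $\sinh^2\delta<2\delta^2$. Thus $1/\rho<1+2/\kappa<1/\lambda$, and Proposition 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

**Part (i).** For $S\subseteq\mathcal V$, let $M_S$ be the adjacency matrix of the subgraph induced by $S$, divided by $d$. Row $j$ sums to one whenever $n_j\subseteq S$. For a unit vector $y$ supported on $S$, the Ramanujan property gives

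$$
y^TM_Sy\le\rho_d+(1-\rho_d)\frac{(\mathbf 1^Ty)^2}n\le\rho_d+(1-\rho_d)\frac{|S|}n.
$$

The subgraph is bipartite, so the same bound holds for $\|M_S\|$. Therefore $S$ is deceptive whenever

$$
\frac{|S|}n<\frac{\lambda-\rho_d}{1-\rho_d}=\frac{\kappa-\kappa_d}{\kappa+1}.
$$

The claim follows from Lemma 2.

**Part (ii).** We use two published results.

- For $d\ge3$ and $g\ge3$, there is a $d$-regular graph with girth at least $g$ and at most $4(d-1)^{g-1}$ nodes [15].
- The edges of every $d$-regular graph can be given signs so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt{d-1}$ [16].

*The graph.* Take a connected component of the bipartite double cover of the graph from the first result. This is a bipartite $d$-regular graph $\mathcal G_0$ with girth at least $g$ and at most $8(d-1)^{g-1}$ nodes. Sign it as in the second result, and call the signed adjacency matrix $A_0$.

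Let $\theta=\arccos\rho_d$, and let $m$ be the largest integer smaller than $\theta/\arccos\lambda$. Since $\lambda>\rho_d$, we have $m\ge1$. Using $2m\ge m+1$ and $\arccos\lambda=2\arctan\kappa^{-1/2}\le2/\sqrt\kappa$, we obtain

$$
\cos(\theta/m)<\lambda,\qquad m\ge\theta\sqrt\kappa/4. \tag{18}
$$

Form $\mathcal G$ by replacing each edge of $\mathcal G_0$ with a path of $m$ edges. One edge of the path keeps the original sign and the others are positive. The graph $\mathcal G$ is bipartite, has girth at least $mg$, and has $n\le4md(d-1)^{g-1}$ nodes.

*The objective.* Let $M_0$ have entries $\pm(\deg j\,\deg k)^{-1/2}$ on the edges of $\mathcal G$, according to their signs, and zeros elsewhere. Its eigenvalues lie in $[-1,1]$ and are symmetric about zero. We claim that $\|M_0\|\le\cos(\theta/m)$.

If not, some eigenvalue equals $\cos\phi$ with $0\le\phi<\theta/m$. Divide the entries of its eigenvector by the square roots of the degrees. This gives $\xi\neq0$ such that $\xi_j\cos\phi$ is the signed average of $\xi$ over the neighbors of $j$.

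Follow one of the paths leaving an original node. Let $\xi^{(0)},\dots,\xi^{(m)}$ be the values along it, multiplied by the accumulated signs. They satisfy $\xi^{(l-1)}+\xi^{(l+1)}=2\xi^{(l)}\cos\phi$, so

$$
\xi^{(m)}=\xi^{(0)}\cos m\phi+\frac{\sin m\phi}{\sin\phi}\big(\xi^{(1)}-\xi^{(0)}\cos\phi\big). \tag{19}
$$

The quotient is read as $m$ when $\phi=0$, and it is positive. Hence $\xi$ cannot vanish at all original nodes. Averaging (19) over the $d$ paths at an original node removes the last term. It follows that $A_0/d$ has the eigenvalue $\cos m\phi>\rho_d$, which contradicts the choice of signs and proves the claim.

By (18), we can choose an irrational $\eta>0$ such that $M=(1+\eta)M_0$ has norm at most $\lambda$. The quadratic $f(x)=\frac c2x^T(I-M)x$ then satisfies (1).

*The obstruction.* Suppose a rule of radius $R$ works for $f$ and that $4R+4\le mg$. Then every ball of radius $2R+1$ induces a tree.

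Consider vectors with $v_k=\pm\sqrt{\deg k}$ for all $k$, and let $r=c(v-Mv)$. Each ratio $(M_0v)_k/v_k$ is rational and $\eta$ is irrational, so all these pairs are admissible. Say that $v$ is *aligned* on a ball if, for every edge $\{k,l\}$ inside the ball, $v_kv_l$ has the sign of that edge. A ball that induces a tree has exactly two aligned sign patterns, which are negatives of each other.

An aligned pattern on $\mathcal B_{R+1}(i)$ determines the data in the view of node $i$, where $r_k=-c\eta v_k$. Let $X_{ij}$ be the average of $r_j(H^ir)_j$ over the two aligned patterns, with $X_{ij}=0$ for $j\notin\mathcal B_R(i)$. Since $H^i\succeq0$,

$$
\sum_jX_{ij}\ge0\qquad\text{for every } i. \tag{20}
$$

Now fix $j$ and take $v$ aligned on $\mathcal B_{2R+1}(j)$. For every $i\in\mathcal B_R(j)$, the vectors $v$ and $-v$ restrict to the two aligned patterns on $\mathcal B_{R+1}(i)$. Multiply row $j$ of (4) by $r_j$ and average over $v$ and $-v$ to get

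$$
\sum_iX_{ij}=r_jv_j=-c\eta\deg j<0\qquad\text{for every } j. \tag{21}
$$

Summing (20) over $i$ and (21) over $j$ gives a contradiction. Therefore $R>mg/4-1$.

Since $\ln n\le g\ln(d-1)+\ln(4md)$, the bound on $m$ in (18) yields

$$
R\ge\frac{\theta}{17\ln(d-1)}\,\sqrt\kappa\,\ln n
$$

for all sufficiently large $g$. As $g\to\infty$, so does $n$. ∎
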